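\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\kron}{\mathrm{kron}}
\DeclareMathOperator{\tr}{tr}

\title{Theoretical and Computational Analyses of\\
Tensor-Based Learning with the Latent Kronecker Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
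We study how small an excess risk bound can be obtained in tensor-based regression and classification from a tensor norm that is computable in polynomial time. We first introduce the \emph{latent Kronecker norm} and give a semidefinite formulation of it. We then bound its excess risk for arbitrary mode dimensions and multilinear ranks, with no model assumed for the targets. For $m$ samples of $K$-way tensors with dimensions $n$ and ranks $r$, the bound is of order $\sqrt{\Psi/m}$, where
\[
\Psi\le\min_{2\le j\le K}\big(r^{j}n^{K-j}+r^{j/2}n^{K/2}\big).
\]
This improves by polynomial factors on the bounds for the overlapped and latent trace norms, the square norm, and the sum-of-squares nuclear norm. Finally, we prove a low-degree lower bound that matches $\Psi$ for every fixed order and all ranks, which is evidence that no tractable norm does better. For $K=3$ and $r\le\sqrt n$, the rate is nearly optimal among all polynomial-time learners under the tensor PCA conjecture.
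\end{abstract}

\section{Introduction}
Covariates such as videos, brain images, and multi-band EEG recordings are naturally arranged as \emph{tensors}. A linear predictor on a $K$-way tensor with mode dimensions $n$ has $n^K$ coefficients, so learning it requires structure. A standard choice is to compete with coefficient tensors whose \emph{multilinear ranks} are at most $r$. They form a non-convex set, which is usually replaced by the ball of a tensor norm.

Our aim is to find the best rate that such a norm can deliver in polynomial time. All the bounds that we discuss have the form $\sqrt{d/m}$, where $m$ is the sample size, and we call $d$ the \emph{complexity}.

\citet{WTS} analyzed the overlapped, latent, and scaled latent trace norms for Lipschitz losses and Gaussian covariates. For fixed $K$, their three theorems give complexity $rn^{K-1}$. The \emph{square norm} of \citet{Mu} uses a more balanced unfolding and gives $r^{\lfloor K/2\rfloor}n^{\lceil K/2\rceil}$. \citet{BM} introduced a \emph{sum-of-squares relaxation} of the tensor nuclear norm. Together with the Gaussian estimates of \citet{HSS}, it gives $r^2n^{3/2}$ for $K=3$, up to logarithms. \citet{FR} obtained the fast rate $r^2n^{3/2}/m$ for this relaxation, again up to logarithms, for the squared loss and orthogonally decomposable competitors. All these complexities are far above the number of parameters, which is of order $r^K+Knr$. \citet{BM} gave evidence that the power $n^{3/2}$ is unavoidable for tractable norms, but their argument does not determine the dependence on the ranks.

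A separate line of work uses non-convex optimization \citep{HWZ,Tong,LZ}. It assumes that the targets are generated by a low-rank tensor, and its sample sizes depend on the singular values of that tensor. For well-conditioned tensors they can be as small as $rn^{K/2}+r^K$, and fast rates are available. These results do not cover the setting of \citet{WTS}, in which the targets are arbitrary. We work in that setting.

In this paper, we propose the \emph{latent Kronecker norm}. It applies a semidefinite relaxation to the Kronecker product of the projections onto the mode subspaces, and it does so on every subset of the modes. We derive an excess risk bound with universal constants and no logarithmic factors in the dimensions. Up to a constant, its complexity is never larger than that of the three trace norms or of any unfolding. It is polynomially smaller than that of all the norms above when $K\ge3$ and $r=n^\alpha$ with $0<\alpha<1$ (see Table~\ref{t:1}). We then prove a matching lower bound in the low-degree framework for tensors with comparable mode dimensions. The upper bounds are unconditional, whereas the conclusions about all polynomial-time methods rest on hardness assumptions that we state explicitly.

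\begin{table}[t]
\centering
\caption{Complexities for mode dimensions $n$ and multilinear ranks $r$, up to constants (and logarithms in the third row).}
\label{t:1}
\begin{tabular}{|l|c|c|}
\hline
Norm & $K=3$ & $K=4$\\ \hline\hline
Overlapped, latent, and scaled latent trace norms & $rn^2$ & $rn^3$\\ \hline
Square norm & $rn^2$ & $r^2n^2$\\ \hline
Sum-of-squares nuclear norm, with modes grouped & $r^2n^{3/2}$ & $r^2n^2$\\ \hline
Latent Kronecker norm (Theorem~\ref{thm:risk}) & $rn^{3/2}+r^2n$ & $r^{3/2}n^2+r^3n$\\ \hline
\end{tabular}
\end{table}

Section~2 sets up the learning problem, recalls the earlier norms, and defines the new one. Section~3 gives its semidefinite formulation. Section~4 contains the excess risk bounds, Section~5 the computational lower bounds, and Section~6 our conclusions. The proofs are in the appendices.

\subsection*{Notation}
Tensors belong to $\R^{n_1\times\cdots\times n_K}$, where $K\ge2$ and $n_k\ge2$, and are identified with vectors of length $N=\prod_kn_k$. Ranks $\br=(r_1,\dots,r_K)$ satisfy $1\le r_k\le n_k$. For $S\subseteq[K]=\{1,\dots,K\}$, let $n_S=\prod_{k\in S}n_k$ and $r_S=\prod_{k\in S}r_k$, with empty products equal to one. The unfolding $W_{(S)}\in\R^{n_S\times n_{S^c}}$ has the modes in $S$ as its row index. We write $\mathsf T_{\br}$ for the set of tensors with $\|\cW\|_\F\le1$ and $\mathrm{rank}(W_{(\{k\})})\le r_k$ for all $k$. The dual of $\|\cdot\|_\star$ is $\|\cdot\|_{\star^*}$, the spectral norm is $\|\cdot\|_\op$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm of a random variable. The tensor $\cG$ has independent standard Gaussian entries, and $w(\mathsf C)=\E\sup_{\cW\in\mathsf C}\langle\cW,\cG\rangle$. The letter $c$ denotes universal constants.

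\section{Learning with Tensor Regularization}
In this section, we describe the learning model and the norms that we compare.

\subsection{Problem Formulation}
We observe independent copies $(\cX_i,y_i)$, $i=1,\dots,m$, of a pair $(\cX,y)$. The covariate is assumed to be \emph{$L$-sub-Gaussian}:
\[
\E\exp\langle\cV,\cX\rangle\le\exp(L^2\|\cV\|_\F^2/2)\qquad\text{for all }\cV.
\]
The standard Gaussian covariates of \citet{WTS} satisfy this with $L=1$. The target may depend on $\cX$ in any way. For a loss $l$ with $\E|l(0,y)|<\infty$, the expected and empirical risks are
\[
R(\cW)=\E\,l(\langle\cW,\cX\rangle,y),\qquad
\hat R(\cW)=\frac1m\sum_{i=1}^ml(\langle\cW,\cX_i\rangle,y_i).
\]
Given a tensor norm, we consider the estimator
\begin{equation}
\hat\cW\in\arg\min_{\cW}\hat R(\cW)\quad\text{subject to}\quad\|\cW\|_\star\le B_0,\quad\|\cW\|_\F\le B.\label{eq:erm}
\end{equation}
The radius $B_0$ is chosen so that all of $B\mathsf T_{\br}$ is feasible. The Rademacher analysis then bounds the excess risk in terms of the complexity
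\[
\mathfrak C_{\br}(\star)=\Big(\sup_{\cW\in\mathsf T_{\br}}\|\cW\|_\star\Big)^2\big(\E\|\cG\|_{\star^*}\big)^2.
\]

\subsection{Trace Norms of Unfoldings}
The overlapped trace norm adds the trace norms of the $K$ single-mode unfoldings. The latent trace norm \citep{TS} splits a tensor into $K$ summands and penalizes one unfolding of each, and its scaled version \citep{WST} weights the $k$th penalty by $n_k^{-1/2}$. Let $s_k=\sqrt{n_k}+\sqrt{N/n_k}$. Apart from terms in $\log K$, Theorems~1--3 of \citet{WTS} bound $\sqrt{\mathfrak C_{\br}}$ for these norms by
\begin{equation}
\Big(\sum_k\sqrt{r_k}\Big)\min_ks_k,\qquad
\Big(\min_k\sqrt{r_k}\Big)\max_ks_k,\qquad
\Big(\min_k\sqrt{\frac{r_k}{n_k}}\Big)\max_k\sqrt{n_k}\,s_k,\label{eq:old}
\end{equation}
respectively. The trace norm of a general unfolding $W_{(S)}$ has complexity at most $2r_S(n_S+n_{S^c})$, and the square norm corresponds to a balanced $S$.

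The last bound uses the fact that the column space of $W_{(S)}$ lies in a subspace of dimension $r_S$. It does not use the fact that the projection onto this subspace is a Kronecker product. Our norm uses both.

\subsection{Latent Kronecker Norm}
For a non-empty $S\subseteq[K]$, let
\[
\nu_S=\max\Big\{n_S,\ \max_{k\in S}n_k^2\Big\}.
\]
Fix a partition of $S$ into three possibly empty groups $S_1,S_2,S_3$ whose dimensions $d_i=n_{S_i}$ satisfy
\begin{equation}
\sqrt{\nu_S}\ge d_1\ge d_2\ge d_3,\label{eq:part}
\end{equation}
and order the rows of $W_{(S)}$ accordingly. Appendix~A constructs such a partition.

Let $A_i$ be a symmetric $d_i\times d_i$ matrix of indeterminates. We call a linear functional $\pE$ on the polynomials of degree at most four in $(A_1,A_2,A_3)$ \emph{admissible} if
\begin{equation}
\pE1=1,\qquad\pE f^2\ge0\quad(\deg f\le2),\qquad\pE\|A_i\|_\F^4\le1\quad(i=1,2,3).\label{eq:adm}
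\end{equation}
For an integer $1\le\rho\le n_S$, define
\begin{align*}
\mathsf Q_{S,\rho}&=\big\{Q=\sqrt\rho\;\pE[A_1\otimes A_2\otimes A_3]:\ \pE\text{ admissible},\ 0\preceq Q\preceq I,\ \tr Q\le\rho\big\},\\
\mathsf B_{S,\rho}&=\big\{\cW:\ W_{(S)}=Q^{1/2}V\text{ for some }Q\in\mathsf Q_{S,\rho}\text{ and }\|V\|_\F\le1\big\}.
\end{align*}
The first set relaxes the rank-$\rho$ projections that are Kronecker products. The second is the unit ball of a norm $\|\cdot\|_{S,\rho}$ (see Appendix~A). With the weights
\[
\psi(S,\rho)=\rho\,n_{S^c}+\min\big\{\rho\,n_S,\ \sqrt{\rho\,n_{S^c}\nu_S}\big\},
\]
we define the \emph{latent Kronecker norm} as
\[
\|\cW\|_\kron=\inf_{\sum_{S,\rho}\cW^{(S,\rho)}=\cW}\ \sum_{S,\rho}\sqrt{\psi(S,\rho)}\;\|\cW^{(S,\rho)}\|_{S,\rho}.
\]
The sums run over all pairs $(S,\rho)$, of which there are at most $\prod_k(1+n_k)\le N^2$. The norm depends only on the mode dimensions. The ranks enter \eqref{eq:erm} only through $B_0$.

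Several ingredients of this definition are known. Norms generated by a convex set of positive semidefinite matrices appear in \citet{AEP} and \citet{JFX}. Viewing a Kronecker product as a rank-one array goes back to \citet{VP}. The conditions \eqref{eq:adm} are a degree-four variant of the relaxations of rank-one tensors in \citet{BM} and \citet{HSS}, and the weighted infimum follows the scaled latent trace norm. The difference from \citet{BM} is that we relax the projections rather than $\cW$, so the core tensor is never expanded into rank-one terms.

\section{Optimization}
In this section, we show that \eqref{eq:erm} is tractable for the latent Kronecker norm. By the Schur complement, $\cW\in\mathsf B_{S,\rho}$ if and only if there are $Q\in\mathsf Q_{S,\rho}$ and a symmetric matrix $H$ such that
\begin{equation}
\begin{pmatrix}Q&W_{(S)}\\W_{(S)}^\top&H\end{pmatrix}\succeq0,\qquad\tr H\le1.\label{eq:schur}
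\end{equation}
An admissible functional is described by its values on monomials. The middle condition of \eqref{eq:adm} says that a matrix of order $O(N^4)$ formed from these values is positive semidefinite. Hence $\mathsf B_{S,\rho}$ is described by linear matrix inequalities. Multiplying their constant terms by a variable $\tau\ge0$ describes $\tau\mathsf B_{S,\rho}$, jointly in $\cW$ and $\tau$. Problem \eqref{eq:erm} becomes
\begin{equation}
\begin{gathered}
\min\ \hat R(\cW)\quad\text{subject to}\quad\cW=\sum_{S,\rho}\cW^{(S,\rho)},\quad\|\cW\|_\F\le B,\\
\cW^{(S,\rho)}\in\tau_{S,\rho}\mathsf B_{S,\rho},\quad\tau_{S,\rho}\ge0,\quad\sum_{S,\rho}\sqrt{\psi(S,\rho)}\,\tau_{S,\rho}\le B_0.
\end{gathered}\label{eq:sdp}
\end{equation}
The constraints have size $N^{O(1)}$, with an exponent that does not depend on $K$. For a convex and efficiently computable loss, the ellipsoid method solves \eqref{eq:sdp} in time polynomial in $N$, $m$, and the number of digits of the data and of the accuracy (see Appendix~A). An optimization error in $\hat R$ is simply added to the bounds below.

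\section{Theoretical Risk Analysis}
In this section, we bound the excess risk of \eqref{eq:erm}. The proofs are in Appendix~B.

We call a loss $\Lambda$-Lipschitz if it is so in its first argument. Examples are the logistic, hinge, absolute, and Huber losses. The squared loss is not Lipschitz, and we treat it separately. The first lemma is a version of Lemma~1 of \citet{WTS} for unbounded losses, and follows from standard empirical process theory.

\begin{lem}\label{lem:erm}
Let $\mathsf C$ be a compact symmetric set of tensors of Frobenius norm at most $B$, and let $\hat\cW$ minimize $\hat R$ over $\mathsf C$. For $0<\delta<1$, put $\zeta=\big(w(\mathsf C)/B+\sqrt{\log(e/\delta)}\big)/\sqrt m$. With probability at least $1-\delta$, the excess risk $R(\hat\cW)-\min_{\mathsf C}R$ is at most
\begin{itemize}
\item[(a)] $c\Lambda LB\zeta$, if the loss is $\Lambda$-Lipschitz;
\item[(b)] $c(\|y\|_{\psi_2}+LB)^2(\zeta+\zeta^2)$, if it is the squared loss.
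\end{itemize}
\end{lem}

The main work is to bound the complexity of the new norm. Let
\[
\Psi(\br)=\min_{\emptyset\ne S\subseteq[K]}\psi(S,r_S)
=\min_{\emptyset\ne S\subseteq[K]}\Big(r_Sn_{S^c}+\min\big\{r_Sn_S,\sqrt{r_Sn_{S^c}\nu_S}\big\}\Big).
\]

\begin{thm}\label{thm:norm}
For all mode dimensions and all $\br$,
\[
\sup_{\cW\in\mathsf T_{\br}}\|\cW\|_\kron\le\sqrt{\Psi(\br)}\qquad\text{and}\qquad\E\|\cG\|_{\kron^*}\le13.
\]
In particular, $\mathfrak C_{\br}(\kron)\le169\,\Psi(\br)$.
\end{thm}

Combining the two statements gives our main result.

\begin{thm}\label{thm:risk}
Let $\hat\cW$ solve \eqref{eq:erm} with the latent Kronecker norm and $B_0=B\sqrt{\Psi(\br)}$, and let the loss be $\Lambda$-Lipschitz. With probability at least $1-\delta$,
\begin{equation}
R(\hat\cW)-R(\cW^0)\le c\Lambda LB\bigg(\sqrt{\frac{\Psi(\br)}m}+\sqrt{\frac{\log(e/\delta)}m}\bigg)\label{eq:main}
\end{equation}
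for every feasible $\cW^0$. This includes every $\cW^0$ with $\|\cW^0\|_\F\le B$ and multilinear ranks at most $\br$. For the squared loss, the same holds with $(\|y\|_{\psi_2}+LB)^2$ in place of $\Lambda LB$, provided that $m\ge\Psi(\br)+\log(e/\delta)$.
\end{thm}

Taking $S=\{k\}$ shows that $\sqrt{\Psi(\br)}\le\min_k\sqrt{r_k}\,s_k$, which is at most each of the three expressions in \eqref{eq:old}. Thus one norm attains all three rates of \citet{WTS}, whatever the shape of the tensor. Likewise, $\Psi(\br)\le r_S(n_S+n_{S^c})$ for every unfolding.

The gain comes from the sets $S$ in which no single mode dominates, that is, $\nu_S=n_S$. For these,
\[
\Psi(\br)\le r_Sn_{S^c}+\sqrt{r_SN}.
\]
As $S$ grows, the first term decreases and the second increases. When all dimensions equal $n$ and all ranks equal $r$, we obtain
\begin{equation}
\Psi(\br)\le\min_{2\le j\le K}\big(r^jn^{K-j}+r^{j/2}n^{K/2}\big).\label{eq:cubic}
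\end{equation}
The choice $j=\lfloor K/2\rfloor+1$ already improves on the square norm. The factor gained is of order $\min\{n/r,r^{(K-2)/4}\}$ for even $K$, and $\min\{n/r,\sqrt n\,r^{(K-3)/4}\}$ for odd $K$. For odd $K$, the sum-of-squares nuclear norm with the modes merged into three groups leads to $r^{(K+1)/2}n^{K/2}$, and the same $j$ gains $\min\{\sqrt n,r^{(K+1)/4}\}$ over it.

Larger values of $j$ become preferable as the order and the rank grow. If $r=n^\alpha$ and $j=K/(2-\alpha)$ is an integer, then \eqref{eq:cubic} is at most $2n^{K/(2-\alpha)}$. For example, with $K=6$ and $r=\sqrt n$, the latent trace norm gives $n^{5.5}$, the square norm gives $n^{4.5}$, and the latent Kronecker norm gives $n^4$.

\section{Computational Lower Bounds}
We now ask whether $\Psi$ can be reduced in polynomial time. Section~5.1 concerns tensor norms and Section~5.2 concerns arbitrary learners. The proofs are in Appendix~C.

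\subsection{Lower Bound for Tensor Norms}
Define
\[
\Phi(\br)=\min_{\emptyset\ne S\subseteq[K]}\max\big\{r_Sn_{S^c},\sqrt{r_SN}\big\},\qquad\kappa=\frac{\max_kn_k}{\min_kn_k}.
\]
We have $\nu_S\le\kappa n_S$ if $|S|\ge2$, and $n_S\le\kappa n_{S^c}$ if $|S|=1$. Together with $\nu_S\ge n_S$ and $n_S+n_{S^c}\ge2\sqrt N$, this gives
\begin{equation}
\Phi(\br)\le\Psi(\br)\le(1+\kappa)\Phi(\br).\label{eq:match}
\end{equation}

A norm of small complexity certifies that $\cG$ has a small inner product with every element of $\mathsf T_{\br}$. Following the \emph{quiet planting} approach to certification of \citet{BKW}, we construct a random tensor that has a large inner product with such an element, and that low-degree polynomials cannot tell from $\cG$.

\begin{thm}\label{thm:low}
For all mode dimensions and ranks, every integer $D\ge2$, and $0<\eta\le1/2$, there is a random tensor $\cY$ with the following properties.
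\begin{itemize}
\item[(a)] With probability at least $1-2\sqrt\eta$,
\[
\sup_{\cW\in\mathsf T_{\br}}\langle\cW,\cY\rangle^2\ge\eta^2(2D)^{-K/2}\,\Phi(\br).
\]
\item[(b)] Every polynomial $f$ of degree at most $D$ satisfies
\[
|\E f(\cY)-\E f(\cG)|\le2\eta\sqrt{\mathrm{Var}\,f(\cG)}.
\]
\end{itemize}
\end{thm}

To apply this to norms, fix $K$ and $\epsilon>0$, let $N\to\infty$, and take $\eta=N^{-\epsilon/8}$ and $D=\lfloor N^{\epsilon/K}/2\rfloor$. Suppose that $\mathfrak C_{\br}(\star)\le N^{-\epsilon}\Phi(\br)$. On the event in (a),
\[
\|\cY\|_{\star^*}\ge\frac{N^{-3\epsilon/8}\sqrt{\Phi(\br)}}{\sup_{\cW\in\mathsf T_{\br}}\|\cW\|_\star}\ge\eta^{-1}\E\|\cG\|_{\star^*}.
\]
By Markov's inequality, $\|\cG\|_{\star^*}$ reaches this level with probability at most $\eta$. Thresholding the dual norm therefore distinguishes $\cY$ from $\cG$ with vanishing error, although polynomials of degree $N^{\Omega(1)}$ have vanishing advantage.

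Consequently, \emph{if} this testing problem is hard in polynomial time, as (b) suggests, then no norm with an efficiently computable dual has complexity $N^{-\epsilon}\Phi(\br)$. By \eqref{eq:match}, the latent Kronecker norm then has the optimal exponent for every order and all ranks whenever $\kappa=N^{o(1)}$. The hardness of this particular problem is an assumption. Low-degree bounds are a standard form of evidence \citep{KWB}, but they do not imply hardness for every testing problem \citep{Mao}.

\subsection{Lower Bound for Arbitrary Learners}
A learner need not use a norm, or output a low-rank tensor. To cover such learners, we use the detection form of the \emph{tensor PCA conjecture} \citep[see][]{RM,KWB}. Fix $K\ge3$ and $0<\epsilon<1/2$, and let all dimensions equal $n$. Let $\cU$ be the outer product of $K$ independent uniformly random unit vectors, and let $\mu^2=n^{K/2-\epsilon}$. The conjecture says that no randomized polynomial-time test distinguishes $\sqrt2\mu\,\cU+\cG$ from $\cG$ with an advantage bounded away from zero.

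Evidence for a barrier at $n^{K/2}$ samples was given by \citet{FR} for $K=3$, and by \citet{LZ} in general. The next theorem includes the factor $r$ needed for a comparison with \eqref{eq:main}.

\begin{thm}\label{thm:pca}
Let $\br=(r,\dots,r)$ with $r\le n$, let $rn^{K/2-\epsilon}\le m\le n^{O(1)}$, and put $t=\sqrt{rn^{K/2-\epsilon}/m}$. Consider the convex and $\frac54$-Lipschitz loss $l(z,y)=-yz+t|z|/4$ with $y\in\{-1,1\}$. Under the tensor PCA conjecture, no polynomial-time learner achieves
\[
R(\hat\cW)-\min_{\cW\in\mathsf T_{\br}}R(\cW)\le\frac14\sqrt{\frac{rn^{K/2-\epsilon}}m}
\]
with probability at least $1/2$ for all large $n$ and all distributions with $\frac32$-sub-Gaussian covariates.
\end{thm}

For $K=3$ and $r\le\sqrt n$, we have $\Psi(\br)\le2rn^{3/2}$. In this range, under the conjecture, no efficient learner improves on Theorem~\ref{thm:risk} by a power of $n$ uniformly over its class of convex losses and covariates.

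\section{Conclusion and Future Work}
We have constructed a tensor norm that is computable in polynomial time and whose excess risk bound improves on those of the trace norms of unfoldings and of the sum-of-squares nuclear norm. For comparable mode dimensions, its complexity is matched by a low-degree lower bound at all multilinear ranks.

Several questions remain. For very unequal mode dimensions, $\Psi$ and $\Phi$ may differ. For $K\ge4$, or for $K=3$ and $r\gg\sqrt n$, Theorem~\ref{thm:pca} leaves room for learners that are not based on a fixed norm. Finally, the program \eqref{eq:sdp} is large, and we have not evaluated it experimentally. A faster solver would be needed to use it on real data.

\appendix
\section*{Appendix A}
In this appendix, we verify the claims of Sections~2 and~3 and compute the dual norm.

\medskip\noindent\textit{The partition}:
List the modes of $S$ in any order. The first group is the longest initial segment whose dimension is at most $\sqrt{\nu_S}$. If modes remain, the next one forms the second group, and its dimension is at most $\sqrt{\nu_S}$ by definition. These two groups together have dimension above $\sqrt{\nu_S}$, so the remaining modes have dimension below $n_S/\sqrt{\nu_S}\le\sqrt{\nu_S}$. Sorting the groups gives \eqref{eq:part}.

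\medskip\noindent\textit{Admissible functionals}:
The form $(f,g)\mapsto\pE fg$ is positive semidefinite on polynomials of degree at most two, so it obeys the Cauchy--Schwarz inequality. Hence
\begin{equation}
\pE\|A_3\|_\F^2\le1,\qquad\pE\big[\|A_1\|_\F^2\|A_2\|_\F^2\big]\le1.\label{eq:mom}
\end{equation}
For an entry $x$ of $A_i$, the polynomial $\|A_i\|_\F^4-x^4$ is a sum of squares, so $\pE x^4\le1$. Cauchy--Schwarz then bounds $\pE$ by one in absolute value on every monomial. Thus $\mathsf Q_{S,\rho}$ is compact and convex. Evaluation at any symmetric matrices with $\|A_i\|_\F\le1$ is admissible, and in particular $I/n_S\in\mathsf Q_{S,\rho}$.

\medskip\noindent\textit{The norm and its dual}:
The block matrix in \eqref{eq:schur} is positive semidefinite exactly when $W_{(S)}=Q^{1/2}V$ for some $V$ with $V^\top V\preceq H$. This proves \eqref{eq:schur} and shows that $\mathsf B_{S,\rho}$ is convex. The set is also compact and symmetric, and it lies between the Frobenius balls of radii $n_S^{-1/2}$ and $1$. It is therefore the unit ball of a norm. Maximizing over $V$ gives its dual norm $h_{S,\rho}$:
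\begin{equation}
h_{S,\rho}(\cM)^2=\max_{Q\in\mathsf Q_{S,\rho}}\big\langle Q,M_{(S)}M_{(S)}^\top\big\rangle\le\|\cM\|_\F^2.\label{eq:h}
\end{equation}
The unit ball of $\|\cdot\|_\kron$ is the convex hull of the sets $\mathsf B_{S,\rho}/\sqrt{\psi(S,\rho)}$, so
\begin{equation}
\|\cM\|_{\kron^*}=\max_{S,\rho}\frac{h_{S,\rho}(\cM)}{\sqrt{\psi(S,\rho)}}.\label{eq:dual}
\end{equation}

\medskip\noindent\textit{Solvability}:
Rescale so that $B=1$. The radius of Theorem~\ref{thm:risk} then satisfies $1\le B_0\le\sqrt{2N}$, and every variable of \eqref{eq:sdp} is bounded by $N^{O(1)}$. For an interior point, take $\cW^{(S,\rho)}=0$, $\tau_{S,\rho}=\tau$, and $H=\tau I/(2n_{S^c})$. Let each functional be $\tau$ times the true expectation over $A_i=\varepsilon(I+\Xi_i)$, where the $\Xi_i$ are independent symmetric matrices with independent standard Gaussian entries on and above the diagonal. If $\tau$ and $\varepsilon$ are suitable inverse powers of $N$, all inequalities hold with margin $N^{-O(1)}$. After the linear equalities are eliminated, the feasible set thus has inner radius $N^{-O(1)}$ and outer radius $N^{O(1)}$. These are the conditions under which the ellipsoid method runs in polynomial time \citep{GLS}.

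\section*{Appendix B}
This appendix contains the proofs for Section~4.

\medskip\noindent\textit{Proof of Lemma~\ref{lem:erm}}:
We use the majorizing measure theorem, $\gamma_2(\mathsf C,\|\cdot\|_\F)\le c\,w(\mathsf C)$, where $\gamma_2$ is Talagrand's functional. With the generic chaining bound, it gives, for every $L$-sub-Gaussian $\cV$ and $u\ge0$,
\begin{equation}
P\Big(\sup_{\cW\in\mathsf C}|\langle\cW,\cV\rangle|>cL\big(w(\mathsf C)+uB\big)\Big)\le2e^{-u^2}\label{eq:tal}
\end{equation}
\citep[Theorems 8.5.5 and 8.6.1]{Ver}. Put $p=\log(e/\delta)\ge1$. The excess risk is at most $2\sup_{\mathsf C}|R-\hat R|$.

For (a), subtract $l(0,y)$ from the loss, which changes neither $\hat\cW$ nor the excess risk. Let $\cM=\sum_i\sigma_i\cX_i$ with independent Rademacher signs $\sigma_i$. The symmetrization and contraction inequalities \citep[Lemma 6.3 and Theorem 4.12]{LT} each cost a factor two in $L^p$, so
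\[
\Big\|\sup_{\mathsf C}|R-\hat R|\Big\|_{L^p}\le\frac{4\Lambda}m\Big\|\sup_{\cW\in\mathsf C}|\langle\cW,\cM\rangle|\Big\|_{L^p}\le\frac{c\Lambda L}{\sqrt m}\big(w(\mathsf C)+B\sqrt p\big).
\]
The last step integrates \eqref{eq:tal} for the $L$-sub-Gaussian tensor $\cM/\sqrt m$. A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}\le\delta$, which proves (a).

For (b), we use the following result \citep[Theorem 5.5]{Dirksen}. If a class of functions has $\psi_2$-radius at most $\varrho$ and $\gamma_2$-functional at most $\gamma$ in the $\psi_2$-metric, then with probability at least $1-e^{-p}$, the empirical mean of every $f^2$ is within
\[
c\Big(\frac{\gamma^2}m+\frac{\varrho\gamma}{\sqrt m}+\varrho^2\sqrt{\frac pm}+\varrho^2\frac pm\Big)
\]
of its expectation. For the functions $y-\langle\cW,\cX\rangle$, we may take $\varrho=c(\|y\|_{\psi_2}+LB)$ and $\gamma=cLw(\mathsf C)\le c\varrho\,w(\mathsf C)/B$. \QEDB

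\medskip
We use two Gaussian facts for Theorem~\ref{thm:norm}. First, an $a\times b$ standard Gaussian matrix $J$ satisfies $P(\|J\|_\op>\sqrt a+\sqrt b+u)\le e^{-u^2/2}$ \citep{DS}. Hence, for integers $p\ge1$,
\begin{equation}
\big(\E\|J\|_\op^{2p}\big)^{1/(2p)}\le\sqrt a+\sqrt b+\sqrt{2p}.\label{eq:gauss}
\end{equation}
Second, centered jointly Gaussian variables $x_1,\dots,x_4$ with covariances $C_{st}$ have the \emph{Wick product}
\[
{:}x_1x_2x_3x_4{:}\;=x_1x_2x_3x_4-\sum_{s<t}C_{st}\prod_{k\ne s,t}x_k+C_{12}C_{34}+C_{13}C_{24}+C_{14}C_{23}.
\]
Rearranging the definition gives
\begin{multline}
(x_1x_2-C_{12})(x_3x_4-C_{34})=\;{:}x_1x_2x_3x_4{:}+C_{13}x_2x_4+C_{24}x_1x_3\\
+C_{14}x_2x_3+C_{23}x_1x_4-C_{13}C_{24}-C_{14}C_{23}.\label{eq:wick}
\end{multline}

Fix $S$ and write $q=n_{S^c}$. Regard $\cG$ as a family of independent $d_1\times d_2$ standard Gaussian matrices $G_{ai}$, with $a\in[d_3]$ and $i\in[q]$. Taking Wick products entrywise, define
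\[
Z=\sum_{a,b\in[d_3]}\ \sum_{i,j\in[q]}{:}\,G_{ai}\otimes G_{bi}\otimes G_{aj}^\top\otimes G_{bj}^\top\,{:}\,.
\]
We bound $Z$ by Gaussian decoupling, followed by a comparison of trace moments with those of a single Gaussian matrix. Comparisons of this kind were used by \citet{HT} and \citet{BvH}. The use of a metric on permutations is familiar from random tensor networks \citep{Hayden}.

\begin{lem}\label{lem:Z}
$\E\|Z\|_\op\le13056\,q\nu_S$.
\end{lem}

\noindent\textit{Proof of Lemma~\ref{lem:Z}}:
Write $\cG=\frac12(\cG^1+\cG^2+\cG^3+\cG^4)$ with independent standard Gaussian tensors $\cG^t$, and let
\[
Y=\sum_{a,b,i,j}G^1_{ai}\otimes G^2_{bi}\otimes(G^3_{aj})^\top\otimes(G^4_{bj})^\top.
\]
The tensors $2\cG^t-\cG$ are jointly Gaussian and independent of $\cG$, and any two distinct ones have cross-covariance $-I$. Substituting $2\cG^t=\cG+(2\cG^t-\cG)$ and expanding shows that $Z=16\,\E[Y\mid\cG]$. Hence $\E\|Z\|_\op\le16\,\E\|Y\|_\op$.

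For perfect matchings $\pi,\pi'$ of $[2p]$, let $\lambda(\pi,\pi')\le p$ be the number of connected components of their union. Let $\alpha=\{\{2,3\},\dots,\{2p,1\}\}$ and $\beta=\{\{1,2\},\dots,\{2p-1,2p\}\}$, so that $\lambda(\alpha,\beta)=1$. Expand $\tr(YY^\top)^p$ as a sum of products of four traces, and apply Wick's formula to each $\cG^t$, with a matching $\pi_t$ of the $2p$ factors. Each family of indices is constrained by exactly two matchings, and is free on each component of their union. Therefore
\begin{multline}
\E\tr(YY^\top)^p=\sum_{\pi_1,\dots,\pi_4}q^{\lambda(\pi_1,\pi_2)+\lambda(\pi_3,\pi_4)}\,d_3^{\lambda(\pi_1,\pi_3)+\lambda(\pi_2,\pi_4)}\\
\times\prod_{t=1,2}d_1^{\lambda(\pi_t,\alpha)}d_2^{\lambda(\pi_t,\beta)}\prod_{t=3,4}d_2^{\lambda(\pi_t,\alpha)}d_1^{\lambda(\pi_t,\beta)}.\label{eq:trace}
\end{multline}

Viewed as involutions, $\pi$ and $\pi'$ have a product with $2\lambda(\pi,\pi')$ cycles. So $2p-2\lambda(\pi,\pi')$ is the least number of transpositions whose product is $\pi\pi'$, and $p-\lambda$ satisfies the triangle inequality. It follows that
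\[
\lambda(\alpha,\pi_1)+\lambda(\pi_1,\pi_3)+\lambda(\pi_3,\beta)\le2p+1.
\]
Put $s=\max\{d_2,\lceil d_1/d_3\rceil\}$ and $v=d_1/s$. By \eqref{eq:part}, $1\le v\le d_3\le d_2\le s$. Hence
\[
v^{\lambda(\alpha,\pi_1)+\lambda(\pi_3,\beta)}\,d_3^{\lambda(\pi_1,\pi_3)}\le v^{2p+1}(d_3/v)^p=v(vd_3)^p,
\]
and the same holds for $(\pi_2,\pi_4)$. In \eqref{eq:trace}, substitute $d_1=vs$, bound $d_2$ by $s$, and bound the power of $q$ by $q^{2p}$. This gives
\[
\E\tr(YY^\top)^p\le v^2(qvd_3)^{2p}\Big(\sum_\pi s^{\lambda(\pi,\alpha)+\lambda(\pi,\beta)}\Big)^4.
\]
By Wick's formula, the sum over $\pi$ equals $\E\tr(JJ^\top)^p$ for an $s\times s$ standard Gaussian matrix $J$. By \eqref{eq:gauss}, it is at most $s(2\sqrt s+\sqrt{2p})^{2p}$.

Now take $p=s$. Since $(v^2s^4)^{1/(2s)}\le s^{3/s}\le3$ for integers $s$, and $(2+\sqrt2)^4\le136$,
\[
\E\|Y\|_\op\le3\cdot136\,qvd_3s^2=408\,qd_1d_3s.
\]
If $s=d_2$, then $d_1d_3s=n_S\le\nu_S$. Otherwise $d_3s\le d_1+d_3\le2d_1$, and $d_1d_3s\le2\nu_S$. The claim follows from $16\cdot408\cdot2=13056$. \QEDB

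\begin{lem}\label{lem:h}
For every pair $(S,\rho)$, $\E\,h_{S,\rho}(\cG)^2\le115\,\psi(S,\rho)$.
\end{lem}

\noindent\textit{Proof of Lemma~\ref{lem:h}}:
Since $Q\succeq0$ and $\tr Q\le\rho$, \eqref{eq:h} and \eqref{eq:gauss} give
\begin{equation}
\E\,h_{S,\rho}(\cG)^2\le\rho\,\E\|G_{(S)}\|_\op^2\le3\rho(n_S+q+2)\le6\rho(n_S+q).\label{eq:easy}
\end{equation}

For the other term in the minimum that defines $\psi$, let $A=A_1\otimes A_2$ and $g_{ai}=\mathrm{vec}(G_{ai})$, where matrices are vectorized by rows. Define a $d_3\times d_3$ matrix $F$ of quadratic polynomials in $(A_1,A_2)$ by
\[
F_{ab}=\sum_{i\in[q]}\big(g_{ai}^\top Ag_{bi}-\delta_{ab}\tr A\big).
\]
Then $\langle A\otimes A_3,G_{(S)}G_{(S)}^\top-qI\rangle=\langle A_3,F\rangle$. For $Q\in\mathsf Q_{S,\rho}$ with functional $\pE$, Cauchy--Schwarz and \eqref{eq:mom} yield
\begin{equation}
\big\langle Q,G_{(S)}G_{(S)}^\top\big\rangle=q\tr Q+\sqrt\rho\;\pE\langle A_3,F\rangle\le\rho q+\sqrt{\rho\;\pE\|F\|_\F^2}.\label{eq:cs}
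\end{equation}
This is the step that \citet{HSS} apply to a three-way tensor with independent entries. Here the three-way tensor is a centered Gram matrix, whose entries are dependent.

Let $z_1=\mathrm{vec}(A_1)$ and $z_2=\mathrm{vec}(A_2)$, and let $\Gamma$ be the $d_1d_2\times d_3q$ matrix with columns $g_{ai}$. We claim the polynomial identity
\begin{equation}
\|F\|_\F^2=(z_1\otimes z_2)^\top Z(z_2\otimes z_1)+2(d_3+1)\|A\Gamma\|_\F^2-qd_3(d_3+1)\|A\|_\F^2.\label{eq:id}
\end{equation}
To prove it, apply \eqref{eq:wick} to the coordinates
\[
x_1=g_{ai}[k],\qquad x_2=g_{bi}[\ell],\qquad x_3=g_{aj}[k'],\qquad x_4=g_{bj}[\ell'],
\]
multiply by $A_{k\ell}A_{k'\ell'}$, and sum over all indices. The left side becomes $\|F\|_\F^2$. The Wick products give the first term of \eqref{eq:id}, because
\[
g_{ai}^\top Ag_{bi}=z_1^\top(G_{ai}\otimes G_{bi})z_2,\qquad g_{aj}^\top Ag_{bj}=z_2^\top(G_{aj}^\top\otimes G_{bj}^\top)z_1.
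\]
The remaining covariances are
\[
C_{13}=\delta_{ij}\delta_{kk'},\quad C_{24}=\delta_{ij}\delta_{\ell\ell'},\quad C_{14}=\delta_{ab}\delta_{ij}\delta_{k\ell'},\quad C_{23}=\delta_{ab}\delta_{ij}\delta_{\ell k'}.
\]
Since $A$ is symmetric, the terms $C_{13}x_2x_4$ and $C_{24}x_1x_3$ each sum to $d_3\|A\Gamma\|_\F^2$, and the terms $C_{14}x_2x_3$ and $C_{23}x_1x_4$ each sum to $\|A\Gamma\|_\F^2$. The products $C_{13}C_{24}$ and $C_{14}C_{23}$ sum to $qd_3^2\|A\|_\F^2$ and $qd_3\|A\|_\F^2$. This proves \eqref{eq:id}.

The vectors $z_1\otimes z_2$ and $z_2\otimes z_1$ are rearrangements of the entries of $A$. Therefore
\[
\|Z\|_\op\|A\|_\F^2-(z_1\otimes z_2)^\top Z(z_2\otimes z_1)\qquad\text{and}\qquad\|\Gamma\|_\op^2\|A\|_\F^2-\|A\Gamma\|_\F^2
\]
are positive semidefinite quadratic forms in these entries. They are thus sums of squares of quadratic polynomials, and $\pE$ is non-negative on them. By \eqref{eq:mom}, $0\le\pE\|A\|_\F^2\le1$. So \eqref{eq:id} gives, for all admissible functionals at once,
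\[
\pE\|F\|_\F^2\le\|Z\|_\op+4d_3\|\Gamma\|_\op^2.
\]
By \eqref{eq:gauss} and \eqref{eq:part}, $4d_3\E\|\Gamma\|_\op^2\le12(n_S+d_3^2q+2d_3)\le48q\nu_S$. Now \eqref{eq:cs}, Jensen's inequality, and Lemma~\ref{lem:Z} give
\[
\E\,h_{S,\rho}(\cG)^2\le\rho q+\sqrt{13104\,\rho q\nu_S}\le\rho q+115\sqrt{\rho q\nu_S}.
\]
Together with \eqref{eq:easy}, this proves the lemma. \QEDB

\medskip\noindent\textit{Proof of Theorem~\ref{thm:norm}}:
Let $\cW\in\mathsf T_{\br}$. For each $k$, choose an orthogonal projection $P_k$ of rank $r_k$ whose range contains the mode-$k$ fibers of $\cW$. Given $S$, the matrices $A_i=r_{S_i}^{-1/2}\bigotimes_{k\in S_i}P_k$ have unit Frobenius norm. Evaluation at them is admissible, so the projection $Q=\bigotimes_{k\in S}P_k$ belongs to $\mathsf Q_{S,r_S}$. Since $W_{(S)}=Q^{1/2}W_{(S)}$, we have $\cW\in\mathsf B_{S,r_S}$ and $\|\cW\|_\kron\le\sqrt{\psi(S,r_S)}$. Minimizing over $S$ proves the first inequality.

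By Lemma~\ref{lem:h}, each of the at most $N^2$ functions in the maximum \eqref{eq:dual} has mean at most $11$ at $\cG$. Each is $N^{-1/4}$-Lipschitz, by \eqref{eq:h} and $\psi(S,\rho)\ge\sqrt N$. Gaussian concentration and the sub-Gaussian maximal inequality give
\[
\E\|\cG\|_{\kron^*}\le11+N^{-1/4}\sqrt{2\log(N^2)}\le11+2\sqrt{2/e}<13.
\]
\QEDB

\medskip\noindent\textit{Proof of Theorem~\ref{thm:risk}}:
By Theorem~\ref{thm:norm}, the feasible set $\mathsf C$ contains $B\mathsf T_{\br}$, and $w(\mathsf C)\le B_0\E\|\cG\|_{\kron^*}\le13B\sqrt{\Psi(\br)}$. Apply Lemma~\ref{lem:erm}. For the squared loss, the condition on $m$ gives $\zeta\le14$, so that $\zeta^2\le14\zeta$. \QEDB

\section*{Appendix C}
This appendix contains the proofs for Section~5.

\medskip\noindent\textit{Proof of Theorem~\ref{thm:low}}:
Write $\Phi=\Phi(\br)$, $a_S=r_Sn_{S^c}$, $\bar r=r_{[K]}$, and $\theta=\eta(2D)^{-K/2}\Phi$. Let $P_1,\dots,P_K$ be independent uniformly random orthogonal projections of ranks $r_1,\dots,r_K$. Put $\Pi=\bigotimes_kP_k$ and $\bar P_k=P_k-(r_k/n_k)I$. Let $\bar P_S$ be the $N\times N$ Kronecker product with $\bar P_k$ in the modes of $S$ and identities elsewhere. Expanding $\Pi$ gives
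\[
\frac\Pi{\bar r}=\sum_{S\subseteq[K]}\frac{\bar P_S}{a_S}.
\]
A Gaussian low-rank tensor of expected squared norm $\theta$ would add $\theta\Pi/\bar r$ to the covariance of $\cG$. We remove the terms with large $a_S$, which include all those that are easy to detect, and set
\[
\Delta=\theta\sum_{S:\,a_S<\Phi}\frac{\bar P_S}{a_S}.
\]
Since $\|\bar P_S\|_\op\le1$ and $D\ge2$, the removed terms have total spectral norm at most $2^K\theta/\Phi\le\eta$. Therefore
\begin{equation}
I+\Delta\succeq(1-\eta)I+\theta\,\Pi/\bar r\succ0.\label{eq:cov}
\end{equation}
Given the projections, draw $\cY$ from $\mathcal N(0,I+\Delta)$.

For (a), the tensor $\Pi\cY/\|\Pi\cY\|_\F$ belongs to $\mathsf T_{\br}$, and its inner product with $\cY$ is $\|\Pi\cY\|_\F$. By \eqref{eq:cov}, $\|\Pi\cY\|_\F^2$ stochastically dominates $\theta\chi^2_{\bar r}/\bar r$. The Chernoff bound gives $P(\chi^2_{\bar r}\le\eta\bar r)\le(\eta e^{1-\eta})^{\bar r/2}\le2\sqrt\eta$, which proves (a).

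For (b), define the symmetric Hermite tensors $H_k$ on $\R^N$ by
\[
\exp\big(\langle u,x\rangle-\|u\|^2/2\big)=\sum_{k\ge0}\frac{\langle H_k(x),u^{\otimes k}\rangle}{k!}.
\]
Write $f=\sum_{k\le D}\langle f_k,H_k\rangle$ with symmetric $f_k$, so that $\mathrm{Var}\,f(\cG)=\sum_{k\ge1}k!\|f_k\|_\F^2$. At $x=\cY$, the conditional mean of the generating function is $\exp(u^\top\Delta u/2)$. Comparing coefficients gives
\[
\E f(\cY)-\E f(\cG)=\sum_{1\le j\le D/2}\frac{(2j)!}{2^jj!}\big\langle f_{2j},\E\Delta^{\otimes j}\big\rangle.
\]
Let $\Delta'$ be an independent copy of $\Delta$, built from projections $P_k'$. Then $\|\E\Delta^{\otimes j}\|_\F^2=\E\langle\Delta,\Delta'\rangle^j$. By Cauchy--Schwarz and $\binom{2j}j\le4^j$,
\begin{equation}
|\E f(\cY)-\E f(\cG)|^2\le\mathrm{Var}\,f(\cG)\sum_{1\le j\le D/2}\E\langle\Delta,\Delta'\rangle^j.\label{eq:adv}
\end{equation}
Each $\bar P_k$ has trace zero, so terms with different sets $S$ are orthogonal, and
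\begin{equation}
\langle\Delta,\Delta'\rangle=\theta^2\sum_{S:\,a_S<\Phi}\frac{n_{S^c}}{a_S^2}\prod_{k\in S}\langle\bar P_k,P_k'\rangle.\label{eq:overlap}
\end{equation}

Condition on $P_k$, and realize $P_k'$ as the projection onto the column space of an $n_k\times r_k$ standard Gaussian matrix $J$. By orthogonal invariance, $\E[JJ^\top\mid P_k']$ is a constant multiple of $P_k'$, and taking traces shows that the multiple is $n_k$. The variable $\langle\bar P_k,JJ^\top\rangle$ is a centered quadratic polynomial in Gaussians with variance $2r_k\|\bar P_k\|_\F^2\le2r_k^2$. By Gaussian hypercontractivity, the $L^D$ norm of such a polynomial is at most $D-1$ times its $L^2$ norm. Conditional Jensen's inequality then gives
\[
\big\|\langle\bar P_k,P_k'\rangle\big\|_{L^D}\le\sqrt2(D-1)\frac{r_k}{n_k}.
\]
Every $S$ in \eqref{eq:overlap} is non-empty, because $a_\emptyset=N\ge\Phi$. By the definition of $\Phi$, it therefore satisfies $r_SN\ge\Phi^2$. Since the modes are independent and $n_{S^c}a_S^{-2}r_S/n_S=1/(r_SN)$,
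\[
\big\|\langle\Delta,\Delta'\rangle\big\|_{L^D}\le\theta^2\sum_{S:\,a_S<\Phi}\frac{(\sqrt2(D-1))^{|S|}}{r_SN}\le\frac{\theta^2}{\Phi^2}(2D)^K=\eta^2.
\]
The sum in \eqref{eq:adv} is thus at most $\eta^2/(1-\eta^2)\le4\eta^2$, which proves (b). \QEDB

\medskip\noindent\textit{Proof of Theorem~\ref{thm:pca}}:
Suppose that such a learner exists. We turn it into a test, using Gaussian cloning as in \citet{BBH} and a symmetry argument.

Given an input $\cY$, draw a fresh standard Gaussian tensor $\cG'$ and form $\cY_\pm=(\cY\pm\cG')/\sqrt2$. Draw independent copies $\cU_2,\dots,\cU_r$ of $\cU$, standard Gaussian tensors $\cG_1,\dots,\cG_m$ with average $\bar\cG$, and uniform signs $y_i$. Run the learner on the pairs $(\cX_i,y_i)$, where
\[
\cX_i=y_i\bigg(\frac1{\sqrt m}\Big(\cY_++\mu\sum_{j=2}^r\cU_j\Big)+\cG_i-\bar\cG\bigg).
\]
Let $\hat\cU=\hat\cW/\|\hat\cW\|_\F$, or a fixed unit tensor if $\hat\cW=0$. Report a spike if $\langle\hat\cU,\cY_-\rangle\ge\log n$. If there is no spike, this statistic is standard Gaussian, so the test reports one with probability $o(1)$.

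Now suppose that the input has a spike $\cU_1$, and condition on $\cU_1,\dots,\cU_r$. Then $\cY_+$ and $\cY_-$ are independent, each with law $\mathcal N(\mu\cU_1,I)$. Computing covariances shows that the $y_i\cX_i$ are independent with law $\mathcal N(\cV,I)$, where $\cV=tr^{-1/2}\sum_j\cU_j$. They are also independent of the signs, so the sample is i.i.d.

Since $\E\langle\cU_i,\cU_j\rangle^2=n^{-K}$ for $i\ne j$, the Gram matrix of the $\cU_j$ has its spectrum in $[3/4,5/4]$ with probability at least $1-16r^2/n^K=1-o(1)$. On this event, $\frac34t^2\le\|\cV\|_\F^2\le\frac54$. The covariates are then $\frac32$-sub-Gaussian, because $\E e^{\langle\cW,\cX\rangle}=\cosh(\langle\cW,\cV\rangle)e^{\|\cW\|_\F^2/2}$. Moreover,
\[
R(\cW)=-\langle\cW,\cV\rangle+\frac t4\E|\langle\cW,\cX\rangle|,\qquad\sqrt{\frac2\pi}\,\|\cW\|_\F\le\E|\langle\cW,\cX\rangle|\le\frac32\|\cW\|_\F.
\]
The tensor $\cV/\|\cV\|_\F\in\mathsf T_{\br}$ has risk at most $(\frac38-\frac{\sqrt3}2)t<-t/4$. When the learner succeeds, we therefore have $R(\hat\cW)<0$, and hence $\langle\hat\cU,\cV\rangle\ge t/6$.

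In this case, the numbers $x_j=\langle\hat\cU,\cU_j\rangle$ satisfy $\sum_jx_j\ge\sqrt r/6$ and $\sum_jx_j^2\le5/4$. Those with $x_j\ge1/(12\sqrt r)$ have sum at least $\sqrt r/12$, so by Cauchy--Schwarz there are at least $r/180$ of them. The law of the sample depends on the $\cU_j$ only through their sum, so, without the conditioning, $x_1,\dots,x_r$ are exchangeable. Thus $x_1\ge1/(12\sqrt r)$ with probability at least $1/360-o(1)$.

Given $\hat\cU$ and the $\cU_j$, the statistic has law $\mathcal N(\mu x_1,1)$. Finally, $\mu/\sqrt r\ge n^{(1/2-\epsilon)/2}$ grows faster than $\log n$. The test therefore has advantage at least $1/360-o(1)$, contrary to the conjecture. \QEDB

\begin{thebibliography}{}

\bibitem[Argyriou et~al.(2008)]{AEP}
Argyriou, A., Evgeniou, T., and Pontil, M. (2008). Convex multi-task feature learning. {\em Machine Learning}, 73(3):243--272.

\bibitem[Bandeira et~al.(2020)]{BKW}
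Bandeira, A.~S., Kunisky, D., and Wein, A.~S. (2020). Computational hardness of certifying bounds on constrained PCA problems. In {\em Innovations in Theoretical Computer Science}. arXiv:1902.07324.

\bibitem[Bandeira and van Handel(2016)]{BvH}
Bandeira, A.~S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. {\em Annals of Probability}, 44(4):2479--2506.

\bibitem[Barak and Moitra(2016)]{BM}
Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. In {\em Conference on Learning Theory}. arXiv:1501.06521.

\bibitem[Brennan et~al.(2018)]{BBH}
Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. In {\em Conference on Learning Theory}.

\bibitem[Davidson and Szarek(2001)]{DS}
Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366.

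\bibitem[Dirksen(2015)]{Dirksen}
Dirksen, S. (2015). Tail bounds via generic chaining. {\em Electronic Journal of Probability}, 20(53):1--29.

\bibitem[Foster and Risteski(2019)]{FR}
Foster, D.~J. and Risteski, A. (2019). Sum-of-squares meets square loss: Fast rates for agnostic tensor completion. In {\em Conference on Learning Theory}. arXiv:1905.13283.

\bibitem[Gr\"otschel et~al.(1988)]{GLS}
Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988). {\em Geometric Algorithms and Combinatorial Optimization}. Springer.

\bibitem[Haagerup and Thorbj{\o}rnsen(1999)]{HT}
Haagerup, U. and Thorbj{\o}rnsen, S. (1999). Random matrices and K-theory for exact $C^*$-algebras. {\em Documenta Mathematica}, 4:341--450.

\bibitem[Han et~al.(2022)]{HWZ}
Han, R., Willett, R., and Zhang, A.~R. (2022). An optimal statistical and computational framework for generalized tensor estimation. {\em Annals of Statistics}, 50(1):1--29.

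\bibitem[Hayden et~al.(2016)]{Hayden}
Hayden, P., Nezami, S., Qi, X.-L., Thomas, N., Walter, M., and Yang, Z. (2016). Holographic duality from random tensor networks. {\em Journal of High Energy Physics}, 2016(11):9.

\bibitem[Hopkins et~al.(2015)]{HSS}
Hopkins, S.~B., Shi, J., and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. In {\em Conference on Learning Theory}. arXiv:1507.03269.

\bibitem[Jalali et~al.(2017)]{JFX}
Jalali, A., Fazel, M., and Xiao, L. (2017). Variational Gram functions: Convex analysis and optimization. {\em SIAM Journal on Optimization}, 27(4):2634--2661.

\bibitem[Kunisky et~al.(2019)]{KWB}
Kunisky, D., Wein, A.~S., and Bandeira, A.~S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

\bibitem[Ledoux and Talagrand(1991)]{LT}
Ledoux, M. and Talagrand, M. (1991). {\em Probability in Banach Spaces}. Springer.

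\bibitem[Luo and Zhang(2024)]{LZ}
Luo, Y. and Zhang, A.~R. (2024). Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. {\em Annals of Statistics}, 52(6). arXiv:2206.08756.

\bibitem[Mao(2026)]{Mao}
Mao, S. (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.

\bibitem[Mu et~al.(2014)]{Mu}
Mu, C., Huang, B., Wright, J., and Goldfarb, D. (2014). Square deal: Lower bounds and improved relaxations for tensor recovery. In {\em International Conference on Machine Learning}. arXiv:1307.5870.

\bibitem[Richard and Montanari(2014)]{RM}
Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. In {\em Advances in Neural Information Processing Systems 27}.

\bibitem[Tomioka and Suzuki(2013)]{TS}
Tomioka, R. and Suzuki, T. (2013). Convex tensor decomposition via structured Schatten norm regularization. In {\em Advances in Neural Information Processing Systems 26}.

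\bibitem[Tong et~al.(2022)]{Tong}
Tong, T., Ma, C., Prater-Bennette, A., Tripp, E., and Chi, Y. (2022). Scaling and scalability: Provable nonconvex low-rank tensor estimation from incomplete measurements. {\em Journal of Machine Learning Research}, 23. arXiv:2104.14526.

\bibitem[Van Loan and Pitsianis(1993)]{VP}
Van Loan, C.~F. and Pitsianis, N. (1993). Approximation with Kronecker products. In {\em Linear Algebra for Large Scale and Real-Time Applications}, pages 293--314.

\bibitem[Vershynin(2018)]{Ver}
Vershynin, R. (2018). {\em High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wimalawarne et~al.(2014)]{WST}
Wimalawarne, K., Sugiyama, M., and Tomioka, R. (2014). Multitask learning meets tensor factorization: task imputation via convex optimization. In {\em Advances in Neural Information Processing Systems 27}.

\bibitem[Wimalawarne et~al.(2015)]{WTS}
Wimalawarne, K., Tomioka, R., and Sugiyama, M. (2015). Theoretical and experimental analyses of tensor-based regression and classification. arXiv:1509.01770.

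\end{thebibliography}

\end{document}
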